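\documentclass[11pt]{amsart}

\usepackage[letterpaper, hmargin=1.25in, vmargin=1in]{geometry}
\usepackage{amsmath, amssymb, booktabs}
\usepackage{algorithm, algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ufp}{ufp}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\RN}{RN}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\begin{document}

\title[Payne--Hanek Reduction to Double-Word Relative Accuracy]{Payne--Hanek Range Reduction to Double-Word Relative Accuracy in Eighteen Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65G50, 65D20, 65Y04}
\keywords{Range reduction, Payne--Hanek algorithm, fused multiply-add, double-word arithmetic.}

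\begin{abstract}
Near the zeros of the trigonometric functions, the accuracy of a result is limited by the relative error of range reduction. Ly recently gave a branch-free Payne--Hanek reduction for double precision that uses 19 floating-point operations and a 2048-byte table, with relative error below $2^{-60}$. In this paper, we lower the relative error to $2^{-103}$, using 18 operations and a 1720-byte table that covers every input in need of reduction. The first 13 operations, with a 2048-byte table, already give $2^{-65}$. The savings come from adding the input itself as an offset inside two fused multiply-adds, which fixes the signs of the low parts of the products. The analysis holds in general precision and under directed rounding, and it does not inspect individual table entries. With four more operations and a selection, the worst-case distance of range reduction disappears from the bound: in precision $p$, the relative error is at most $5\cdot 2^{-2p}$ for every reduction constant and every input.
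\end{abstract}

\maketitle

\section{Introduction}

To evaluate a trigonometric function at a floating-point number $x$, one first writes
\[
  x = k\cdot\frac{\pi}{2^N} + y,
\]
where $|y|$ is at most about $\pi/2^{N+1}$ and the integer $k$ is needed only modulo $2^{N+1}$. With $\alpha = 2^N/\pi$, the task is to compute $k \bmod 2^{N+1}$ and a double-word approximation of
\begin{equation}\label{eq:u}
  u = (x\alpha - k) \bmod 2^{N+1} \qquad\text{or}\qquad y = u/\alpha,
\end{equation}
where the remainder is centered. When $x$ is close to a zero of the function, the relative error of $y$ passes directly to the result.

The method of Cody and Waite~\cite{CW}, and its version with a fused multiply-add (FMA) due to Boldo, Daumas, and Li~\cite{BDL}, handle moderate $x$. Payne and Hanek~\cite{PH} handle large $x$ by skipping the bits of $\alpha$ whose product with $x$ is a multiple of $2^{N+1}$. Shibata and Petrogalli~\cite{SLEEF} gave a vectorized floating-point version with one table row per exponent.

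The closest earlier work is that of Ly~\cite{Ly}, whose algorithm is used in LLVM libc. It shares a row of four limbs among 16 exponents and computes a double-word $\hat u\approx u$ in 19 floating-point operations, without branches. For binary64 and $N=7$, its main theorem yields
\[
  |\hat u-u|<2^{-107}+2^{-122},\qquad |\hat y-y|<2^{-110},\qquad |\hat u-u|<2^{-60}|u|
\]
\cite[Theorem~12, Corollary~13, Remark~14]{Ly}. The last bound is the best one we know for a branch-free floating-point reduction, yet it certifies only about seven bits of the low word. According to the comparison in~\cite[Section~8]{Ly}, SLEEF has worst-case relative error about $2^{-52}$, while fdlibm~\cite{Ng} and CRLIBM~\cite{CR} reach $2^{-70.7}$ and $2^{-105}$. The latter two use multi-word arithmetic and branches, and their latency there is about five to eight times that of Ly's routine.

In this paper, we show that full double-word relative accuracy can be obtained with fewer operations than Ly's algorithm uses. We prove three results.
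\begin{itemize}
\item \textbf{Double-word relative accuracy.} Eighteen operations give $|\hat u-u|<2^{-103}|u|$ for all binary64 inputs with $|x|\ge 2^{-8}$, from a table of 1720 bytes. Smaller inputs need no reduction. In radians, the relative error is below $2^{-102}$ and the absolute error remains below $2^{-110}$.
\item \textbf{A shorter routine.} The first 13 operations, with a table of the same shape as Ly's, give $|\hat u-u|<2^{-65}|u|$ and $|\hat y-y|<2^{-110}$.
\item \textbf{No worst-case hypothesis.} The relative bounds above, like Ly's, use a computed lower bound on $|u|$. A short branch-free extension has relative error at most $5\cdot2^{-2p}$ in precision $p$ for every real constant $\alpha\neq 0$, however small $u$ may be.
\end{itemize}
These figures are for rounding to nearest; the general theorems also cover directed rounding.

\subsection{The Algorithm in Outline}

We keep three ideas from~\cite{Ly}: exponents are grouped into blocks, the input is rescaled, and the first limb is given a harmless prefix so that the high part of the first product can be discarded. Write $X>0$ for the rescaled input and $D_0,\dots,D_4$ for the limbs. The computation has three phases.
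\begin{itemize}
\item \textbf{Phase 1: Offset products.} We take the roundings of $XD_0+X$ and $XD_1-X$ as the high parts of $XD_0$ and $XD_1$. This costs nothing with an FMA. The low parts are still exact, and they are now close to $-X$ and $X$. The two terms that contain the binary point have opposite signs, so their sum is exact.
\item \textbf{Phase 2: Accumulation under cancellation.} The second low part is positive and large enough that adding $XD_2$ to it causes no harmful cancellation. As a result, five operations replace an exact product and two Fast2Sums.
\item \textbf{Phase 3: Renormalization.} The same five operations are applied to $XD_3$, and a final FMA adds $XD_4$.
\end{itemize}

The five-operation pattern descends from Dekker's Fast2Sum~\cite{Dekker}, in the form in which one operand is a multiple of the ulp of the other~\cite{JZ,PLN}. Recovering the error of an FMA by means of another FMA is also known; see Boldo and Muller~\cite{BM} and Ozaki and Koizumi~\cite{OK}. Large constant offsets have been used to split numbers and products at a fixed position~\cite{ROO,EZW}. Our offsets are small and proportional to the input, which allows one row to serve many exponents.

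Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:worst} explains why a fifth limb is needed. Section~\ref{sec:table} builds the table, and Section~\ref{sec:steps} identifies the exact steps. The main theorem is proved in Section~\ref{sec:main} and made independent of the worst case in Section~\ref{sec:any}. Section~\ref{sec:cost} compares costs, and Section~\ref{sec:end} concludes.

\section{Notation and Rounding Conventions}\label{sec:not}

We use the following notation.
\begin{itemize}
\item $\F$: the binary floating-point numbers of precision $p$, including $0$. The exponent range is unbounded, except in Corollary~\ref{cor:64}.
\item $\ufp(t)=2^{\lfloor\log_2|t|\rfloor}$ and $\ulp(t)=2^{1-p}\ufp(t)$ for real $t\ne0$. Both vanish at $0$.
\item $\|t\|$: the distance from $t$ to $\Z$. $\lfloor t\rceil$: an integer nearest to $t$, whatever the rounding mode.
\item $\circ$: a faithful rounding. It fixes $\F$ and sends any other real to one of its two neighbors in $\F$. It may change from one operation to the next. Rounded operations are written $\oplus,\ominus,\otimes$.
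\item $\eps=2^{-p}$ if all roundings are to nearest ($\RN$), and $\eps=2^{1-p}$ otherwise.
\end{itemize}
The constant $\alpha$ is any nonzero real. The integers $N\ge0$ and $M\ge1$, the latter being the number of exponents per block, satisfy
\begin{equation}\label{eq:MN}
  M+N\le p-10 .
\end{equation}
In particular, $p\ge11$ and $\eps\le2^{-10}$. The following facts are immediate from the definitions.

\begin{Lem}\label{lem:basic}
Let $t\in\R$ and let $q$ be a power of two.
\begin{itemize}
\item[a.] If $t\in q\Z$ and $|t|<(2^p+1)q$, then $t\in\F$.
\item[b.] We have $\circ(t)\in\ulp(t)\Z$ and $|\circ(t)-t|\le\eps\ufp(t)$. Hence the rounding error is at most $\eps q$ if $|t|\le2q$.
\item[c.] If $a,b\in\F$ and $a\le t\le b$, then $a\le\circ(t)\le b$. Hence $\ufp(t)\le\ufp(\circ(t))$.
\end{itemize}
\end{Lem}

We also need a bound for two successive roundings.

\begin{Lem}\label{lem:two}
Let $c\ne0$, $\mu=\ulp(c)$, and $v\in\mu\Z$. Put $h=\circ(c)$, $t=\circ(v+h)$, and $\lambda=\max(\mu,\ulp(v+h))$. Then $t\in\lambda\Z$ and $|v+c-t|<\lambda$. Under $\RN$, also $|v+c-t|\le(\lambda+\mu)/2$.
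\end{Lem}

\begin{proof}
We have $v+h\in\mu\Z$ and $|c-h|<\mu$. If $\lambda=\mu$, then $v+h$ is a multiple of its own ulp, so $t=v+h$. Otherwise $t\in\lambda\Z$, and $v+h-t$ is a multiple of $\mu$ of magnitude less than $\lambda$. In both cases $|v+h-t|\le\lambda-\mu$, which gives the first bound. Under $\RN$, the two rounding errors are at most $\mu/2$ and $\lambda/2$.
\end{proof}

\section{Worst-Case Distance and Number of Limbs}\label{sec:worst}

The smallest value of $\|x\alpha\|$ over a format can be found by continued fractions~\cite{Smith,Muller}. For $N\le15$ and all finite binary64 numbers with $|x|\ge\pi/2^{N+1}$, the computation reported in~\cite[Remark~5 and Table~2]{Ly} gives
\begin{equation}\label{eq:w}
  \left\|x\cdot\frac{2^N}{\pi}\right\|\ \ge\ w^*=2.9839\ldots\times10^{-19}\ >\ 1.37\cdot2^{-62}.
\end{equation}
We use this only in Corollary~\ref{cor:64}.

Residuals of order $2^{-p}$ occur for most constants, and this forces a minimum row size on any algorithm. Fix one block. After rescaling $\alpha$, its positive inputs are the integers $m2^j$ with $2^{p-1}\le m<2^p$ and $0\le j<M$, so only the class of $\alpha$ in the circle $\R/2^{N+1}\Z$ matters. Consider a deterministic algorithm that computes $k$ and $\hat u$ from $x$ and a row of $b$ bits. Say that a row \emph{serves} $\alpha$ if, for all these inputs, the residual~\eqref{eq:u} satisfies $|u|\le3/4$ and $|\hat u-u|\le\delta|u|$, where $\delta=5\cdot2^{-2p}$.

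\begin{Prop}\label{prop:lower}
If the constants served by some row include at least half of the circle in measure, then $b>4p+M+N-10$.
\end{Prop}

\begin{proof}
Suppose that one row serves $\alpha$ and $\alpha'$, with residuals $u$ and $u'$. The outputs coincide, so $|u'|\le2|u|$ and
\[
  |u-u'|\le\delta(|u|+|u'|)\le\min\left(3\delta|u|,\ 3\delta/2\right).
\]
Let $\eta=(\alpha-\alpha')\bmod2^{N+1}$, so that $x\eta\equiv u-u'\pmod{2^{N+1}}$. Subtracting this congruence for the inputs $2^{p-1}$ and $2^{p-1}+1$ gives $|\eta|\le3\delta$. The congruence is an equality whenever $|x\eta|<1$, which holds for the least input. Each further input is at most twice its predecessor, so by induction $x\eta=u-u'$ for all inputs.

By Dirichlet's theorem, $\|m2^{M-1}\alpha\|\le2^{-p}$ for some integer $1\le m<2^p$. For a fixed $m$, this holds on a fraction $2^{1-p}$ of the circle. After discarding at most a quarter of the circle, we may therefore assume that $m>2^{p-3}$. Multiplying $m$ by $1$, $2$, or $4$ produces an input $x\ge2^{p+M-2}$ with $|u|=\|x\alpha\|\le2^{2-p}$. Thus $|\eta|\le48\delta\,2^{-2p-M}$.

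The remaining constants served by a given row lie in an arc of twice this length. Together the rows must cover a quarter of the circle, so $2^b\cdot48\delta\,2^{-2p-M-N}\ge1/4$. That is, $2^b\ge2^{4p+M+N}/960$.
\end{proof}

For $p=53$, $N=7$, and $M\ge16$, more than $225$ bits are needed. Four limbs on fixed grids, each with an integer significand in $[-2^p,2^p]$, hold fewer than $217$. We therefore use five.

\section{Construction of the Lookup Table}\label{sec:table}

Let $2^{e_0}$ be the least input magnitude to be covered, and let $\ufp(x)=2^{e_x}$ with $e_x\ge e_0$. Define
\[
  i=\left\lfloor\frac{e_x-e_0}{M}\right\rfloor,\qquad \sigma=e_0+Mi+p-N-7,\qquad X=2^{-\sigma}x,\qquad\beta=2^{\sigma}\alpha .
\]
Then $X\beta=x\alpha$, the number $\beta$ depends only on the row index $i$, and $X$ is obtained by adjusting the exponent of $x$. Put
\[
  \Lambda=2^{p-3},\qquad \xi=2^{M+N+7-p}\le\frac18,\qquad\gamma=\ulp(X).
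\]
By construction,
\begin{equation}\label{eq:X}
  2^{N+7-p}\le|X|<\xi,\qquad 2^{N+8-2p}\le\gamma\le2^{-p}\xi,\qquad 2^{p-1}\gamma\le|X|<2^p\gamma .
\end{equation}

\textbf{Leading limbs.} Write $\beta=n+\tau$, where $n$ is an even integer and $-1/8\le\tau<15/8$. Let $D_1$ and then $D_0$ be the unique integers such that
\begin{equation}\label{eq:D01}
\begin{aligned}
  D_1&\equiv n \pmod{2\Lambda}, & \tfrac23\Lambda&\le D_1<\tfrac83\Lambda,\\
  D_0&\equiv (n-D_1)/\Lambda\pmod{2^{p-4}},\qquad & 2^{p-4}&\le D_0<2^{p-3}.
\end{aligned}
\end{equation}
Both are even, and $n\equiv\Lambda D_0+D_1\pmod{2^{2p-7}}$. Since $2^{2p-7}\gamma\ge2^{N+1}$, we obtain
\begin{equation}\label{eq:cong}
  x\alpha\equiv\Lambda XD_0+XD_1+X\tau\pmod{2^{N+1}}.
\end{equation}

\textbf{Trailing limbs.} Let $D_2$ be a multiple of $2^{2-p}$ nearest to $\tau$, so that $-1/8\le D_2\le15/8$. Let $D_3$ be a multiple of $2^{1-2p}$ nearest to $\tau-D_2$, and let $D_4$ be a multiple of $2^{-3p}$ nearest to $\tau-D_2-D_3$. Then $|D_3|\le2^{1-p}$ and $|D_4|\le2^{-2p}$, so all five limbs lie in $\F$ by Lemma~\ref{lem:basic}(a). With $\rho=\tau-D_2-D_3-D_4$, the bound $|X|<2^p\gamma$ gives
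\begin{equation}\label{eq:tail}
\begin{gathered}
  |X(\tau-D_2)|<2\gamma,\qquad |XD_3|<2\gamma,\\
  |X(D_4+\rho)|<2^{-p}\gamma,\qquad|XD_4|<2^{-p}\gamma,\qquad|X\rho|<2^{-2p-1}\gamma .
\end{gathered}
\end{equation}
These properties hold for every $\alpha$. In particular, long runs of equal bits in $\alpha$ need no special treatment.

\section{Branch-Free Reduction Steps with Offset Products}\label{sec:steps}

Algorithm~\ref{alg:main} lists the computation, with one floating-point operation per line. The comments are justified in this section and the next.

\begin{algorithm}[ht]
\caption{Range Reduction with Offset Products}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE the scaled input $X$ and the row $D_0,\dots,D_4$ of Section~\ref{sec:table}
\ENSURE $\hat k\bmod2^{N+1}$, and $\hat t=t_h+t_\ell$ (after step 13) or $\hat u=u_h+u_\ell$
\STATE $a_h\leftarrow\circ(XD_0+X)$
\STATE $a_\ell\leftarrow\circ(XD_0-a_h)$ \COMMENT{exact}
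\STATE $b_h\leftarrow\circ(XD_1-X)$
\STATE $b_\ell\leftarrow\circ(XD_1-b_h)$ \COMMENT{exact}
\STATE $s\leftarrow\circ(\Lambda a_\ell+b_h)$ \COMMENT{exact}
\STATE $\hat k\leftarrow\lfloor s\rceil$
\STATE $v\leftarrow s\ominus\hat k$ \COMMENT{exact}
\STATE $h\leftarrow\circ(XD_2+b_\ell)$
\STATE $t_h\leftarrow v\oplus h$
\STATE $z_1\leftarrow v\ominus t_h$ \COMMENT{exact}
\STATE $z_2\leftarrow z_1\oplus b_\ell$ \COMMENT{exact}
\STATE $r\leftarrow\circ(XD_2+z_2)$
\STATE $t_\ell\leftarrow\circ(XD_3+r)$ \COMMENT{the four-limb routine stops here}
\STATE $u_h\leftarrow t_h\oplus t_\ell$
\STATE $z_3\leftarrow t_h\ominus u_h$
\STATE $z_4\leftarrow z_3\oplus r$
\STATE $z_5\leftarrow\circ(XD_3+z_4)$
\STATE $u_\ell\leftarrow\circ(XD_4+z_5)$
\end{algorithmic}
\end{algorithm}

From now on, $u=(x\alpha-\hat k)\bmod2^{N+1}$ and $y=u/\alpha$. We write $\delta_j$ for the computed result of step~$j$ minus the exact result of that step. Negating $X$ negates all intermediate values if each rounding is replaced by its mirror image $t\mapsto-\circ(-t)$, which is a rounding of the same kind. We may therefore assume that $X>0$ in the analysis.

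\begin{Thm}\label{thm:first}
Let $X>0$. Steps 2, 4, 5, and 7 are exact, and
\begin{equation}\label{eq:front}
  v\in4\gamma\Z,\qquad|v|\le\tfrac12,\qquad b_\ell\in2\gamma\Z,\qquad\tfrac13X<b_\ell<\tfrac53X .
\end{equation}
Moreover, $u=v+b_\ell+X\tau$ and $0<u-v<4X$.
\end{Thm}

\begin{proof}
Since $D_0+1<2^{p-3}$, we have $|\delta_1|<X/4$, and hence
\[
  -\tfrac54X<XD_0-a_h<-\tfrac34X .
\]
From $a_h\ge2^{p-4}X$ we get $a_h\in2^{p-4}\gamma\Z$, so $\Lambda a_h\in2^{N+1}\Z$ by~\eqref{eq:X}. As $D_0$ is even, $XD_0-a_h$ is a multiple of $2\gamma$. Its magnitude is below $2X<2^p\cdot2\gamma$, so step~2 is exact.

Similarly, $|\delta_3|<2^{1-p}X\cdot\frac83\Lambda=\frac23X$, so $XD_1-b_h$ lies strictly between $\frac13X$ and $\frac53X$. Since $\Lambda\ge256$, it follows that
\[
  \tfrac58\Lambda X<\left(\tfrac23\Lambda-\tfrac53\right)X<b_h<\tfrac83\Lambda X .
\]
In particular $b_h\ge4X$, so $b_h\in4\gamma\Z$. As $D_1$ is even, $XD_1-b_h\in2\gamma\Z$, and step~4 is exact.

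The sum $\Lambda a_\ell+b_h$ is a multiple of $\min(2\Lambda\gamma,\ulp(b_h))$. Since $-2b_h<\Lambda a_\ell<0$, its magnitude is below $b_h<2^p\ulp(b_h)$. It also lies between $-\frac54\Lambda X$ and $(\frac83-\frac34)\Lambda X$, so its magnitude is below $2\Lambda X<2^p\cdot2\Lambda\gamma$. By Lemma~\ref{lem:basic}(a), step~5 is exact.

If $s$ is an integer, then $s-\hat k=0$. Otherwise $s-\hat k$ is a multiple of $\ulp(s)$ of magnitude at most $|s|$. So step~7 is exact. Each of $\Lambda a_\ell$, $b_h$, and $\hat k$ lies in $4\gamma\Z$, and hence so does $v$.

Finally, \eqref{eq:cong} and $\Lambda a_h\in2^{N+1}\Z$ give $x\alpha-\hat k\equiv v+b_\ell+X\tau\pmod{2^{N+1}}$, where $0<b_\ell+X\tau<4X<1/2$. The right side has magnitude below $1$, so it is the centered remainder $u$.
\end{proof}

For the next steps, put
\[
  c=b_\ell+XD_2,\qquad\mu=\ulp(c),\qquad\lambda=\max(\mu,\ulp(v+h)),\qquad e=v+c-t_h .
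\]
Thus $e$ is the total error of steps 8 and 9, and
\begin{equation}\label{eq:ue}
  u=t_h+e+X(\tau-D_2).
\end{equation}

\begin{Lem}\label{lem:mid}
Steps 10 and 11 are exact, so that $r=\circ(e)$. Moreover, one of the following holds.
\begin{itemize}
\item \textbf{Case 1: $\lambda\le4\gamma$.} Then $t_h,r\in2^{2-p}\gamma\Z$, and
\[
  \delta_{12}=0,\qquad|\delta_{13}|\le4\eps\gamma,\qquad|t_\ell|\le6\gamma,\qquad|u-t_h|<6\gamma .
\]
\item \textbf{Case 2: $\lambda\ge8\gamma$.} Then $G:=\ufp(v+h)$ satisfies $2^{p+2}\gamma\le G\le\ufp(t_h)$, and
\[
  |\delta_{12}|\le\eps^2G,\qquad|\delta_{13}|\le\eps^2G,\qquad|t_\ell|\le2\eps G .
\]
\end{itemize}
\end{Lem}

\begin{proof}
By~\eqref{eq:front} and $-1/8\le D_2\le15/8$,
\begin{equation}\label{eq:c}
  \tfrac5{24}X<c<\tfrac{85}{24}X,\qquad|XD_2|<c<2^p\mu .
\end{equation}
For $|XD_2|<c$, use $b_\ell>0$ if $D_2\ge0$, and $|XD_2|\le X/8$ otherwise. This inequality is the purpose of the offset in step~3.

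It follows that $\gamma/8\le\mu\le4\gamma$. So $v\in\mu\Z$, and Lemma~\ref{lem:two} gives $t_h\in\lambda\Z$ and $|e|<\lambda$. Since $|v+h|\le1/2+4X<1$, we also have, by~\eqref{eq:X},
\[
  \lambda\le\max(4\gamma,2^{-p})\le X/8 .
\]

The exact result of step~10 is $v-t_h=e-c$, a multiple of $\min(\lambda,4\gamma)$. By~\eqref{eq:c}, its magnitude is below both $(2^p+1)\lambda$ and $(\frac18+\frac{85}{24})X<2^p\cdot4\gamma$. Hence it lies in $\F$.

The exact result of step~11 is then $v-t_h+b_\ell=e-XD_2$, a multiple of $\min(\lambda,2\gamma)$. Its magnitude is below both $(2^p+1)\lambda$ and $(\frac18+\frac{15}8)X<2^p\cdot2\gamma$. Hence it too lies in $\F$, and step~12 rounds $e$.

In Case~1, the numbers $v$, $b_\ell$, $XD_2$, and $t_h$ are multiples of $2^{2-p}\gamma$. So is $e$, and $|e|<4\gamma$ gives $r=e$. By~\eqref{eq:tail}, $|r+XD_3|<6\gamma$, which bounds $\delta_{13}$ and $t_\ell$. The bound on $u-t_h$ follows from~\eqref{eq:ue}.

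In Case~2, $\lambda=\ulp(v+h)\ge2\mu$ and $G=2^{p-1}\lambda$. Since $|e|<\lambda\le2\eps G$, we have $|\delta_{12}|\le\eps^2G$. Also $|XD_3|<2\gamma\le\lambda/4$. Under $\RN$, we have $2\eps G=\lambda$, and Lemma~\ref{lem:two} gives $|r|\le3\lambda/4$. Otherwise $2\eps G=2\lambda$ and $|r|\le\lambda$. Either way $|r+XD_3|<2\eps G$, which bounds $\delta_{13}$ and $t_\ell$.
\end{proof}

\section{Correctness and Error Bounds of the Complete Algorithm}\label{sec:main}

To obtain $y$, let $P_h=\RN(1/\alpha)$ and $P_\ell=\RN(1/\alpha-P_h)$. Either output pair $(w_h,w_\ell)$ of Algorithm~\ref{alg:main} is converted to $\hat y=y_h+y_\ell$ by the usual four-operation product (cf.~\cite{JMP}):
\begin{equation}\label{eq:mult}
  y_h=w_h\otimes P_h,\qquad
  y_\ell=\circ\bigl(w_\ell P_h+\circ(w_hP_\ell+\circ(w_hP_h-y_h))\bigr).
\end{equation}

\begin{Thm}[General Error Bounds]\label{thm:main}
Let $\alpha\ne0$ be real, let $M+N\le p-10$, and let $x\in\F$ with $|x|\ge2^{e_0}$. For any faithful roundings, Algorithm~\ref{alg:main} has the following properties.
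\begin{enumerate}
\item \textbf{Quotient and Residual Range:} We have $|u|<1/2+4\xi$. If $x\alpha$ is at distance at least $4\xi$ from $\Z+\frac12$, then $\hat k\equiv\lfloor x\alpha\rceil\pmod{2^{N+1}}$.
\item \textbf{Accuracy after Thirteen Operations:}
\[
  |\hat t-u|\le2\eps^2\ufp(t_h)+5\eps\gamma,\qquad|t_\ell|\le\max(6\gamma,\,2\eps|t_h|).
\]
\item \textbf{Accuracy after Eighteen Operations:} If $|t_h|\ge16\gamma$, which holds whenever $|u|\ge22\gamma$, then
\begin{equation}\label{eq:rel}
  |\hat u-u|\le5\eps^2|u|,\qquad|u_\ell|\le2\eps|u_h| .
\end{equation}
\item \textbf{Accuracy after Scaling:} The product~\eqref{eq:mult} satisfies
\[
  |\alpha\hat y-(w_h+w_\ell)|\le5.1\,\eps^2|w_h|+2.1\,\eps|w_\ell| .
\]
When applied to a pair satisfying~\eqref{eq:rel}, it gives $|\hat y-y|\le15\eps^2|y|$.
\end{enumerate}
\end{Thm}

\begin{proof}
\emph{Proof of (1):} The bound on $u$ follows from Theorem~\ref{thm:first}. If $|u|\ge1/2$, it places $x\alpha$ at distance less than $4\xi$ from $\Z+\frac12$. If $|u|<1/2$, then $\hat k$ is congruent to the nearest integer.

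\emph{Proof of (2):} By~\eqref{eq:ue},
\[
  \hat t-u=\delta_{12}+\delta_{13}-X(D_4+\rho).
\]
The last term has magnitude below $\eps\gamma$ by~\eqref{eq:tail}, and Lemma~\ref{lem:mid} gives both bounds.

\emph{Proof of (3):} We follow the cases of Lemma~\ref{lem:mid}. The inequality $|t_h|\ge16\gamma$ always holds in Case~2, and in Case~1 it follows from $|u|\ge22\gamma$. Assume it from now on.

In both cases $|t_\ell|\le|t_h|/2$, so $u_h$ lies between $t_h/2$ and $2t_h$. Step~15 is therefore exact by Sterbenz's lemma. Define the power of two
\[
  H=\ufp(u_h)\ \text{ in Case 1},\qquad H=\max(G,\ufp(u_h))\ \text{ in Case 2}.
\]
The sum $t_h+t_\ell$ has magnitude at least $10\gamma$ in Case~1, and at least $(1-2\eps)G\in\F$ in Case~2. Hence
\begin{equation}\label{eq:H}
  H\ge8\gamma,\qquad|u_h|\ge(1-2\eps)H .
\end{equation}
Let $f=t_h+r+XD_3-u_h=-\delta_{13}-\delta_{14}$. Then
\[
  |f|\le\max(4\eps\gamma,\eps^2H)+\eps H\le\tfrac32\eps H .
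\]
The exact result of step~16 is $z_3+r=f-XD_3$, of magnitude below $\frac32\eps H+2\gamma$. We claim that
\begin{equation}\label{eq:1216}
  |\delta_{12}|+|\delta_{16}|\le2\eps^2H .
\end{equation}
There are three possibilities.
\begin{itemize}
\item \textbf{Case 1 with $\eps H\le\gamma$.} The numbers $t_h$ and $r$ are multiples of $2^{2-p}\gamma$, and so is $u_h$ by~\eqref{eq:H}. Since $|z_3+r|<4\gamma$, we get $\delta_{16}=\delta_{12}=0$.
\item \textbf{Case 1 with $\eps H\ge2\gamma$.} Here $|z_3+r|<\frac52\eps H$, so $|\delta_{16}|\le2\eps^2H$, while $\delta_{12}=0$.
\item \textbf{Case 2.} Here $\eps H\ge4\gamma$, so $|z_3+r|<2\eps H$. Both errors are at most $\eps^2H$.
\end{itemize}
This proves~\eqref{eq:1216}.

Step~17 rounds $f+\delta_{16}$, whose magnitude is below $2\eps H$, so $|\delta_{17}|\le\eps^2H$. By~\eqref{eq:tail} and~\eqref{eq:H},
\[
  |z_5+XD_4|\le\left(\tfrac32+3\eps+\tfrac18\right)\eps H\le\tfrac74\eps H .
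\]
Therefore $|\delta_{18}|\le\eps^2H$ and $|u_\ell|\le\frac74\eps H\le2\eps|u_h|$. Collecting the errors in~\eqref{eq:ue}, we find
\begin{equation}\label{eq:sum}
  \hat u-u=\delta_{12}+\delta_{16}+\delta_{17}+\delta_{18}-X\rho .
\end{equation}
Since $|X\rho|<\eps^2H/16$, this gives $|\hat u-u|\le\frac{65}{16}\eps^2H$. Finally,
\[
  |u|\ge|u_h|-|u_\ell|-|\hat u-u|\ge(1-4\eps)H,
\]
and $\frac{65}{16}<5(1-4\eps)$.

\emph{Proof of (4):} Put $Y=|w_hP_h|$ and $Z=|w_\ell P_h|$. The innermost operation in~\eqref{eq:mult} is exact, since its result is a multiple of $\ulp(w_h)\ulp(P_h)$ and at most $2^p$ times that quantity. We have $|P_\ell|\le\eps|P_h|$ and $|1/\alpha-P_h-P_\ell|\le\eps^2|P_h|$. Four errors remain:
\begin{itemize}
\item the middle rounding, at most $2\eps^2Y$;
\item the outer rounding, at most $2\eps^2(1+\eps)Y+\eps Z$;
\item the omitted term $w_\ell P_\ell$, at most $\eps Z$;
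\item the error in the constant, which contributes at most $\eps^2(Y+Z)$.
\end{itemize}
Their sum is $(5+2\eps)\eps^2Y+(2+\eps)\eps Z$, and $|\alpha P_h|\le1+\eps$ gives the first claim. Under~\eqref{eq:rel} we have $|u_h|\le1.01|u|$. The total relative error is then at most $(5+9.3\cdot1.01)\eps^2<15\eps^2$.
\end{proof}

\begin{Cor}[Concrete Bounds for Binary64]\label{cor:64}
Let $p=53$, $N=7$, and $\alpha=128/\pi$, and assume rounding to nearest.
\begin{enumerate}
\item \textbf{Four Limbs:} Take $M=16$ and $e_0=0$, so that the table has 64 rows and 2048 bytes. For every finite $x$ with $|x|\ge1$, steps 1--13 and~\eqref{eq:mult} give $|u|<1/2+2^{-21}$ and
\[
  |\hat t-u|<2^{-65}|u|,\qquad|\hat y-y|<2^{-63}|y| .
\]
\item \textbf{Five Limbs:} Take $M=24$ and $e_0=-8$, so that the table has 43 rows and 1720 bytes. For every finite $x$ with $|x|\ge2^{-8}$, steps 1--18 and~\eqref{eq:mult} give $|u|<1/2+2^{-13}$ and
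\[
  |\hat u-u|<2^{-103}|u|,\qquad|\hat y-y|<2^{-102}|y| .
\]
\item \textbf{Absolute Error:} In both configurations, $|\hat y-y|<2^{-110}$.
\end{enumerate}
Under directed rounding, the relative bounds hold after multiplication by $2$ in (1) and by $4$ in (2).
\end{Cor}

\begin{proof}
All intermediate values of Algorithm~\ref{alg:main} are multiples of $2^{-3p}\gamma\ge2^{-250}$ and have magnitude below $2^{53}$. So neither it nor~\eqref{eq:mult} underflows or overflows. By~\eqref{eq:w}, $|u|\ge\|x\alpha\|>1.37\cdot2^{-62}$ when $|x|\ge\pi/256$. The same holds for $2^{-8}\le|x|<\pi/256$, where $1/8<|x\alpha|<1/2$.

\emph{Proof of (1):} Here $\xi=2^{-23}$ and $\gamma\le2^{-76}$, so $\eps\gamma<0.73\cdot2^{-67}|u|$. Theorem~\ref{thm:main}(2) gives $|t_h|\le2|u|$, and the relative error of $\hat t$ is at most $3.65\cdot2^{-67}+4\eps^2<2^{-65}$. By item~(4) of that theorem, the relative error of $\hat y$ is at most $(5+2.1\cdot6)\cdot0.73\cdot2^{-67}+23\eps^2<2^{-63}$.

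\emph{Proof of (2):} Here $\xi=2^{-15}$ and $\gamma\le2^{-68}$, so $|u|>22\gamma$. Items (3) and (4) of Theorem~\ref{thm:main} apply. For directed rounding, repeat these two arguments with $\eps=2^{-52}$.

\emph{Proof of (3):} In both configurations $\gamma\le2^{-68}$ and $\lambda\le2^{-53}$, so $|e|\le2^{-54}+2\gamma$ by Lemma~\ref{lem:two}. In the second, also $|f|\le2^{-54}+2^{-107}$. Hence the exact and computed results of steps 12 and 13, and of steps 16--18 when they are executed, have magnitude below $1.001\cdot2^{-54}$. Each of these steps has error at most $2^{-107}$. The output pair satisfies $|w_h|<0.501$ and $|w_\ell|<1.001\cdot2^{-54}$. We claim that
\begin{equation}\label{eq:abs}
  |w_h+w_\ell-u|<\tfrac52\cdot2^{-107}+2^{-120}.
\end{equation}

For four limbs, this follows from Theorem~\ref{thm:main}(2). For five limbs we use~\eqref{eq:sum}. Since $z_5\in\F$, rounding to nearest gives $|\delta_{18}|\le|XD_4|<2^{-121}$. If $|e|\le2^{-54}$, then $|\delta_{12}|\le2^{-108}$. Otherwise $\lambda=2^{-53}$, so $|t_h|\ge1/2$, $|u_h|\ge1/4$, and $|r|\ge2^{-54}$. Then $z_3+r$ is a multiple of $2^{-106}$ of magnitude below $2^{-53}$, and $\delta_{16}=0$. Either way~\eqref{eq:abs} holds. After multiplication by $\pi/128$, it contributes less than $1.97\cdot2^{-112}$.

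The second and third binary64 words of $\pi$ are $1.2246\ldots\times10^{-16}$ and $-2.9947\ldots\times10^{-33}$. Thus $|P_\ell|<0.56\cdot2^{-59}$ and $|\pi/128-P_h-P_\ell|<2^{-115}$. Since $|w_hP_h|<2^{-6}$, we have $|w_hP_h-y_h|\le2^{-60}$. The middle and outer roundings in~\eqref{eq:mult} therefore have arguments below $0.79\cdot2^{-59}$ and $1.6\cdot2^{-59}$. In units of $2^{-112}$, the four errors listed in the proof of Theorem~\ref{thm:main}(4) are at most $0.5$, $1$, $0.29$, and $0.07$. The total is below $3.83\cdot2^{-112}<2^{-110}$.
\end{proof}

\section{Arbitrary Constants without a Worst-Case Bound}\label{sec:any}

Theorem~\ref{thm:main}(3) excludes very small residuals. We now show that, within one row, all excluded residuals are the same multiple of the input. The argument is the classical one that two distinct fractions with bounded denominators cannot be very close.

Assume that $M+N\le p-14$, that is, $\xi\le2^{-7}$. Fix a row. Call $X\in\F$ with $2^{N+7-p}\le|X|<\xi$ \emph{exceptional} if $\|X\beta\|<2^{6-p}|X|$.

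\begin{Lem}\label{lem:theta}
The ratio $\theta=(X\beta-\lfloor X\beta\rceil)/X$ has the same value for all exceptional $X$ of a row.
\end{Lem}

\begin{proof}
Let $X$ and $X'$ be exceptional, with $\gamma=\ulp(X)\le\ulp(X')$. Put $K=\lfloor X\beta\rceil$ and $K'=\lfloor X'\beta\rceil$. Then $X'K-XK'\in\gamma\Z$, while
\[
  |X'K-XK'|=|X(X'\beta-K')-X'(X\beta-K)|<2^{7-p}|X||X'|<2^7\gamma\xi\le\gamma .
\]
Hence $K/X=K'/X'$.
\end{proof}

Set $\theta=0$ if the row has no exceptional input. Append $\theta_h=\RN(\theta)$ and $\theta_\ell=\RN(\theta-\theta_h)$ to the row. Alongside Algorithm~\ref{alg:main}, compute
\[
  q_h=X\otimes\theta_h,\qquad q_\ell=\circ\bigl(X\theta_\ell+\circ(X\theta_h-q_h)\bigr),
\]
and return
\begin{equation}\label{eq:select}
  (w_h,w_\ell)=\begin{cases}(q_h,q_\ell)&\text{if }|t_h|<2^{5-p}|X|,\\(u_h,u_\ell)&\text{otherwise.}\end{cases}
\end{equation}
This adds four arithmetic operations, one comparison of magnitudes, and a selection. No branch is needed.

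\begin{Thm}[Unconditional Relative Accuracy]\label{thm:any}
Let $M+N\le p-14$. For every real $\alpha\ne0$, every $x\in\F$ with $|x|\ge2^{e_0}$, and any faithful roundings, the pair~\eqref{eq:select} and its product~\eqref{eq:mult} satisfy
\[
  |w_h+w_\ell-u|\le5\eps^2|u|,\qquad|w_\ell|\le2\eps|w_h|,\qquad|\hat y-y|\le15\eps^2|y| .
\]
\end{Thm}

\begin{proof}
If $|t_h|\ge2^{5-p}|X|$, then $|t_h|\ge16\gamma$ and Theorem~\ref{thm:main} applies. Otherwise $|t_h|<32\gamma$, so we are in Case~1 of Lemma~\ref{lem:mid}. Then
\[
  |u|<2^{5-p}|X|+6\gamma\le44\cdot2^{-p}|X|<2^{6-p}|X|<\tfrac12 .
\]
Since $u\equiv X\beta\pmod 1$, the input is exceptional, and $u=X\theta$ by Lemma~\ref{lem:theta}.

If $\theta=0$, the output is exactly zero. Otherwise $|X|\ufp(\theta_h)$ is an element of $\F$ not exceeding $|X\theta_h|$, so it is at most $|q_h|$. Consequently,
\[
  |X\theta_\ell|\le\eps|q_h|,\qquad|X(\theta-\theta_h-\theta_\ell)|\le\eps^2|q_h| .
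\]
The difference $X\theta_h-q_h$ is computed exactly and has magnitude at most $\eps|q_h|$. Hence $|q_\ell|\le2\eps|q_h|$, and the last rounding error is at most $2\eps^2|q_h|$. Thus $|q_h+q_\ell-u|\le3\eps^2|q_h|$, while $|u|\ge(1-3\eps)|q_h|$. This proves the first two bounds, and Theorem~\ref{thm:main}(4) gives the third.
\end{proof}

\begin{Rem}
If $X=m\gamma>0$ is exceptional, then
\[
  |\beta\gamma-K/m|<2^{6-p}\gamma\le2^{-2p-1}<1/(2m^2).
\]
By Legendre's criterion, $K/m$ is a convergent of $\beta\gamma$. So $\theta$ can be found from $M$ continued fractions when the table is built. The number of limbs, the code, and the error bound do not depend on what that computation finds.
\end{Rem}

\section{Cost Comparison}\label{sec:cost}

Table~\ref{tab:cost} compares Corollary~\ref{cor:64} with~\cite[Algorithm~2]{Ly}. The 19 operations of the latter consist of three exact products (6), the quotient and high residual (4), two Fast2Sums (6), one FMA, and two additions. No column counts indexing, loads, exponent adjustment, or the conversion of $\hat k$ to an integer type. Producing $\hat y$ adds four operations in each column.

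\begin{table}[htbp]
\caption{Binary64 Reduction Modulo $\pi/128$ under $\RN$}\label{tab:cost}
\centering
\begin{tabular}{lccc}
\toprule
 & Ly~\cite{Ly} & Steps 1--13 & Steps 1--18\\
\midrule
Floating-point operations & 19 & 13 & 18\\
Longest dependency chain & 10 & 10 & 15\\
Limbs per row & 4 & 4 & 5\\
Table size (bytes) & 2048 & 2048 & 1720\\
Least $|x|$ covered by the table & $2^{16}$ & $1$ & $2^{-8}$\\
Bound on $|u|-1/2$ & $2^{-19}$ & $2^{-21}$ & $2^{-13}$\\
Relative error in $u$ & $2^{-60}$ & $2^{-65}$ & $2^{-103}$\\
Absolute error in $y$ & $2^{-110}$ & $2^{-110}$ & $2^{-110}$\\
\bottomrule
\end{tabular}
\end{table}

These are operation counts; we have not implemented or timed the routines. The gains also have some costs. The five-limb routine has a longer dependency chain and one more load, and with $M=24$ its index requires a division by a constant in place of a shift. The absolute bound~\eqref{eq:abs} on the normalized residual is about $2.5$ times Ly's, although the bound in radians is unchanged. Finally, our routines need an FMA, whereas Ly also treats targets without one.

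\section{Concluding Remarks}\label{sec:end}

Fixing the signs of two low parts makes enough of the Payne--Hanek computation exact that no separate Fast2Sum is needed. This can be used in two ways.
\begin{enumerate}
\item \textbf{Lower Cost}: A reduction with four limbs takes 13 operations in place of 19, and its worst-case relative error bound is smaller.
\item \textbf{Higher Accuracy}: Five of the six operations saved pay for a fifth limb, which lowers the relative error bound from $2^{-60}$ to $2^{-103}$. With one more double-word constant per row, the same accuracy holds for every reduction constant.
\end{enumerate}
Proposition~\ref{prop:lower} shows that four limbs on fixed grids cannot reach this accuracy for most constants at these block sizes. We do not know whether 18 operations is the minimum.

\end{document}
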